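# The Exact Order of Fixed-Basis Approximation for Steady Cavity Flow with Analytic Lid Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural basis method expands every flow of a family in one fixed set of divergence-free fields, so it cannot be more accurate than the best such set. We determine this limit for steady, unforced, two-dimensional Navier–Stokes flow in a square cavity. The lid profile ranges over a ball of analytic functions that vanish at the corners. At every fixed viscosity, the smallest worst-case velocity error of $N$ fixed fields is
$$\exp\big[-\Theta\big((N/\log\log N)^{1/2}\big)\big],$$
both in $L^2$ and in $H^1$. The lower bound holds for every basis, neural or not, and has a version for random bases. It shows that the iterated logarithm cannot be removed. This factor arises from the convective interaction of four Moffatt modes in a corner. The upper bound is attained by an explicit basis. It holds in every simply connected Lipschitz polygon, for steady flows bounded in $H^1$ whose data are uniformly analytic up to the vertices, with no smallness condition.

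**Keywords:** neural basis method, Navier–Stokes, lid-driven cavity, Kolmogorov width, Moffatt eddies, lower bounds

---

Many-query flow solvers often choose a spatial basis once and then compute only coefficients. The neural basis method (NBM) of Wang, Wang and Wang [1] does this with rotated gradients of fixed neural functions. Its convergence theorem bounds the representation error of $N$ bases by
$$C\exp\big[-\alpha\,(N/\log(N/\delta))^{\beta}\big] \tag{1}$$
with probability $1-\delta$, where $\beta=1/3$ in two dimensions. The theorem assumes a coverage property of the sampling law and a solution that is analytic across the boundary. Flows near no-slip corners generally lack this regularity [7], although the lid-driven cavity is one of the benchmarks in [1].

For flows with corners, the best published exponent known to us is also $1/3$. Marcati and Schwab [2] and Romor et al. [3] obtain the width bound $\exp(-bN^{1/3})$ for small steady flows in polygons by $hp$ approximation. They allow corner-weighted analytic forces, and [3] allows mixed boundary conditions; we treat neither. General theorems on widths of holomorphic images [4,5] do not identify the width of a particular flow problem. We know of no earlier matching lower bound for Navier–Stokes flow.

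Here we find the exact order for the cavity. For estimates of the form (1) that are uniform over cavity flows, the largest possible exponent is $\beta=1/2$. The logarithm can be reduced to an iterated logarithm, and no further.

Several tools are borrowed. Analyticity in a wedge of the variable $\log z$ underlies the reciprocal-log approximation of Nakatsukasa and Trefethen [6], which concerns functions of one complex variable. We prove a two-variable continuation for the nonlinear equation using exterior complex scaling [8] and the parameter trick [9]. The lower bound uses Moffatt's modes [7], the duality approach to quantitative Runge approximation of Rüland and Salo [10], and fourth-order linearization as in Kurylev, Lassas and Uhlmann [11].

## Results

We define two classes of flows, state the lower and upper estimates, and then outline where the iterated logarithm comes from.

### Fixed bases for steady incompressible flow

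Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon. We consider weak solutions $\mathbf u\in H^1(\Omega)^2$ of
$$(\mathbf u\cdot\nabla)\mathbf u-\nu\Delta\mathbf u+\nabla p=\mathbf F,\qquad \nabla\cdot\mathbf u=0, \tag{2}$$
with $\nu>0$. The best worst-case error of $N$ fixed fields on a class $\mathcal K$ is the Kolmogorov width
$$d_N(\mathcal K;X)=\inf_{\dim V\le N}\ \sup_{\mathbf u\in\mathcal K}\ \inf_{\mathbf v\in V}\|\mathbf u-\mathbf v\|_X .$$

**Cavity flows.** Take $\Omega=(-1,1)^2$ and $\mathbf F=0$, and fix $R>1$ and $U>0$. Let $\mathcal H$ be the space of bounded holomorphic functions on $|x|<R$ that vanish at $\pm1$, with the supremum norm. The class $\mathcal C$ consists of the solutions with $\mathbf u=(g(x),0)$ on the lid $y=1$ and $\mathbf u=0$ on the other sides. Here $g\in\mathcal H$ is real on the real axis and $\|g\|\le U$. The profile $\sin^2(\pi(x+1)/2)$ used in [1] belongs to $\mathcal H$.

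**Flows with analytic data.** For a general polygon, fix $M,r_*>0$. The class $\mathcal S$ consists of the solutions with $\|\mathbf u\|_{H^1}\le M$ whose data are analytic in the following sense. The force, and the boundary velocity on each closed side, extend holomorphically with bound $M$ to the complex $r_*$-neighborhood of $\overline\Omega$ and of that side, respectively.

### Matching lower and upper estimates

**Theorem 1.** *For all $\nu,U>0$ and $R>1$ there is $C$ such that, for all $N\ge3$,*
$$d_N(\mathcal C;L^2)\ \ge\ \exp\big[-C\,(N/\log\log N)^{1/2}\big].$$
*Moreover, for every random space of dimension at most $N$, there is a flow in $\mathcal C$ whose $L^2$ distance from the space is at least this large with probability at least $1/2$. The flow depends only on $N$ and on the law of the space.*

**Theorem 2.** *For every polygon $\Omega$ as above there are explicit spaces $V_N$ of divergence-free fields, depending only on $\Omega$ and $N$, with $\dim V_N\le N$ and the following property. For all $\nu,M,r_*>0$ there are $C,c>0$ such that, for all $N\ge3$,*
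$$\sup_{\mathbf u\in\mathcal S}\ \inf_{\mathbf v\in V_N}\|\mathbf u-\mathbf v\|_{H^1}\ \le\ C\exp\big[-c\,(N/\log\log N)^{1/2}\big].$$

*Proof.* Both theorems are proved in the Supplementary Information. ∎

By fact (F4) in Methods, $\mathcal C\subset\mathcal S$ for suitable $M$ and $r_*$. Hence, for $X=L^2$ and $X=H^1$,
$$-\log d_N(\mathcal C;X)\asymp (N/\log\log N)^{1/2}\qquad(N\to\infty).$$

### Origin of the iterated logarithm

**Corners and convection are both needed.** For Stokes flow the solution is linear in $g$, so truncating the Taylor series of $g/(1-x^2)$ gives widths at most $Ce^{-cN}$. For Navier–Stokes flow on a compact set that avoids the corners, polynomials give at most $Ce^{-c\sqrt N}$, by (F1) and (F2). Theorem 1 excludes both rates for the full problem, at every Reynolds number.

**Counting by scales.** Let the target accuracy be $e^{-L}$, and put $t=\log(1/r)$ near a corner. On a layer $t\asymp T$, the stream function is holomorphic up to distance $cT$ in both $t$ and the angle. Degree $O(L)$ in $t$ and degree $O(L/\log T)$ in the angle therefore suffice. Summing $L^2/\log T$ over geometrically spaced $T\le L$ gives $L^2\log\log L$.

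**Why the count is attained.** The Moffatt exponents are approximately $4n\pm\frac{2i}{\pi}\log(8n)$. Adding exponents of opposite imaginary sign produces imaginary parts $\frac2\pi\log(n_1/n_2)$, which nearly fill an interval. Two such pairs let the radial and angular exponents vary independently. We show that the corresponding fourth-order interaction does not vanish, that the lid can excite it at controlled cost, and that it supplies $cL^2/\log T$ independent fields on each of sufficiently many layers.

## Discussion

Theorem 1 limits every method whose velocity lies in a space fixed before the lid profile is known. This includes NBM at any network depth, whatever rule determines the coefficients.

Theorem 2 is within reach of the architecture of [1] if its parameters are chosen and its first layer may be arbitrarily wide. Indeed, one-layer tanh networks $f$ are dense in $H^2(\Omega)$ [12], and $\epsilon^{-1}\tanh(\epsilon f)\to f$. We do not claim that the sampling law of [1] attains the rate.

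The results concern best approximation of steady planar flows, and not the discretization or algebraic errors of a solver. The lower bound is proved for the square and uses the whole ball of lid profiles, so one-parameter families may be easier. The constants are not tracked, and the estimates are asymptotic. Sharp constants, lower bounds for other corner angles, and the exact order in three dimensions are not settled here.

## Methods

### Stream-function formulation

Write $\mathbf u=\nabla^\perp\psi=(\psi_y,-\psi_x)$. Then (2) is equivalent to
$$\Delta^2\psi=\varkappa B(\psi,\psi)+f,\qquad B(\psi,\phi)=\nabla\cdot(\Delta\phi\,\nabla^\perp\psi), \tag{3}$$
with $\varkappa=1/\nu$ and $f=\varkappa\operatorname{curl}\mathbf F$. The map $B:H^2\times H^2\to H^{-2}$ is bounded because $H^1\subset L^4$.

At a vertex put $z=x+iy=e^{-t+i\theta}$, $\Psi(t,\theta)=\psi$ and $\Delta_0=\partial_t^2+\partial_\theta^2$. Equation (3) becomes
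$$\mathcal L\Psi=\varkappa\,\mathcal N(\Psi)+e^{-4t}f(e^{-t}\cos\theta,e^{-t}\sin\theta), \tag{4}$$
$$\mathcal L=\big((\partial_t+2)^2+\partial_\theta^2\big)\Delta_0,\qquad \mathcal N(\Psi)=\partial_\theta(\Psi_t\Delta_0\Psi)-(\partial_t+2)(\Psi_\theta\Delta_0\Psi).$$

### Classical results used

Besides local $L^p$ estimates for strongly elliptic Dirichlet problems [13], we use four facts.

**(F1)** Let $K\subset\overline\Omega$ be compact and contain no vertex. An $H^2$-bounded family of solutions of (3), with data uniformly analytic near $K$, extends holomorphically to a common complex neighborhood of $K$ with a common bound [13,14].

**(F2)** Functions holomorphic and bounded by $1$ on a fixed complex neighborhood of a compact set $K\subset\mathbb R^2$ are approximated on $K$, with two derivatives, by polynomials of degree $n$ with error $Ce^{-cn}$ [15].

**(F3)** Suppose a function is holomorphic and bounded by $1$ on a connected open set in $\mathbb C^m$, and bounded by $\delta$ on a real or complex ball in that set. Then the function and each of its derivatives are at most $C\delta^\vartheta$ on any compact subset, with $C,\vartheta>0$ independent of the function. This follows by iterating the two-constants theorem.

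**(F4)** For $\mathbf F=0$ and tangential boundary velocities in a compact subset of $H^{1/2}(\partial\Omega)^2$, all weak solutions obey a common $H^1$ bound. This is the Leray–Hopf estimate [16, Ch. IV], applied on a finite cover of the set of data.

# Supplementary Information

## S1 Notation

The constants $C,c>0$ may change from line to line. They never depend on $N,L,T,\Lambda,\epsilon$ or on the individual flow. Function spaces are complex unless stated otherwise. A function is *clamped* on a side if it vanishes there together with its gradient. We write $\Sigma_\rho$, $\rho\le1$, for the sector of radius $\rho$ at one fixed bottom corner of the cavity, and call its straight sides *walls*.

## S2 Continuation at a corner

**Lemma S1.** *Let $\psi$ be a real solution of (3), with any $\varkappa\in\mathbb R$, in a fixed sector of opening $0<\omega<2\pi$ with walls $\theta=0,\omega$. Suppose $\psi(0)=0$ and $\|\psi\|_{H^2}\le M$. Suppose that $f$ and the wall traces of $\nabla\psi$ are holomorphic and bounded by $M$ within distance $r_*$ of the vertex. Then there are $\gamma'>1$ and $c_0\in(0,1)$, depending only on $\omega$, and constants $C,T_0$ independent of $\psi$, such that:*

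*(a) $\|e^{\gamma't}(\Psi-\psi_{\rm lin})\|_{H^2(t>T_0)}\le C$ for some linear function $\psi_{\rm lin}$ of $(x,y)$;*

*(b) for $T\ge T_0$, $\Psi$ extends holomorphically to $\{|t-T|<c_0T,\ |\theta|<c_0T\}$, with $|\Psi|\le1$ there.*

*Proof.* On $\Pi=(t_0,\infty)\times(0,\omega)$, let $X^\gamma,X_0^\gamma,Y^\gamma$ be the spaces $H^2,H_0^2,H^{-2}$ multiplied by $e^{-\gamma(t-t_0)}$.

The quadratic form of $e^t\mathcal Le^{-t}$ on $H^2_0(\Pi)$ is $\int|\nabla^2\phi|^2$ in the original variables. It is coercive by Poincaré's inequality in $\theta$. By perturbation, we can fix $\gamma\in(3/4,1)$ so that $\mathcal L$ is an isomorphism $X_0^\gamma\to Y^\gamma$ and $X_0^{\gamma'}\to Y^{\gamma'}$, where $\gamma'=2-\gamma$. The bounds do not depend on $t_0$.

The quadratic map $\mathcal N$ is bounded from $X^\gamma$ to $Y^{2\gamma}\subset Y^{\gamma'}\subset Y^\gamma$. Sobolev embedding gives $\|\Psi\|_{X^\gamma}\le Ce^{-\gamma t_0}$. Let $\chi(t-t_0)$ be a cutoff equal to $1$ near $t_0$ and to $0$ for $t\ge t_0+1$.

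*Part (a).* The two wall traces of $\nabla\psi\in H^1$ have the same limit at the vertex. Take this limit as the gradient of $\psi_{\rm lin}$. The wall data of $\Psi-\psi_{\rm lin}$ are then $O(e^{-2t})$. Subtract their cubic Hermite interpolant in $\theta$ and multiply by $1-\chi$. The result lies in $X_0^\gamma$, and its image under $\mathcal L$ is bounded in $Y^{\gamma'}$. Since $X_0^{\gamma'}\subset X_0^\gamma$, uniqueness gives (a).

*Continuation in $t$.* Choose a smooth function $h$ of $t-t_0$ with $h=0$ for $t\le t_0+1$, $0\le h'\le1$, and $h'=1$ for $t\ge t_0+2$. A subscript $\zeta$ denotes the substitution $t\mapsto t+\zeta h(t)$.

For small $\zeta\ge0$, $\Psi_\zeta$ solves (4) with $\partial_t$ replaced by $(1+\zeta h')^{-1}\partial_t$ and with substituted data. Let $G$ be the cubic Hermite interpolant of the wall data of $\Psi$. It is holomorphic in $t$ and is $O(e^{-\operatorname{Re}t})$. Write
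$$\Psi_\zeta=G_\zeta+\chi(\Psi-G)+W,\qquad W\in X_0^\gamma .$$

The equation for $W$ makes sense for complex $|\zeta|\le\zeta_0$ and depends holomorphically on $\zeta$. If $\zeta_0=\zeta_0(\omega)$ is small, the deformed operator $\mathcal L$ remains invertible and the inhomogeneous terms are $O(e^{-\gamma t_0})$. Fix $t_0$ large. The contraction principle gives a unique small solution $W$, holomorphic in $\zeta$. For $0\le\zeta\le\zeta_0$ it is the original one, because $\|\Psi_\zeta\|_{X^\gamma}\le Ce^{-\gamma t_0}$.

Thus $\zeta\mapsto\Psi_\zeta$ extends to a bounded holomorphic map into $X^\gamma$. Local elliptic estimates, along the chain $H^2\to W^{3,3/2}\to W^{3,6}\to W^{4,6}\subset C^3$, bound its $C^3$ norm near $t=T$ by $Ce^{-\gamma T}$. For large $T$ we have $h(T)\ge T/2$. Put $\rho=\min(\zeta_0/4,1/8)\,T$ and $\delta=Ce^{-\gamma T}$. Cauchy's estimate in $\zeta$ gives
$$|\partial_t^j\partial_\theta^k\Psi(T,0)|\le\delta\,j!\,(2\rho)^{-j}\qquad(j\ge0,\ k\le3). \tag{S2.1}$$

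*Continuation in $\theta$.* Put $m_0=1$ and, for $n\ge1$,
$$b_n=(n-1)!\,\rho^{1-n},\qquad m_n=\max(1,b_n).$$
The sequence $m_n$ is nondecreasing. Also $m_n\le e^\rho b_n$ for $n\geq1$, and $n!(2\rho)^{-n}\le m_n$. Therefore
$$\sum_{i=0}^n\binom ni m_{i+1}m_{n-i+3}\le e^{2\rho}\rho^{-n-2}\frac{(n+3)!}{3}\le\rho e^{2\rho}m_{n+4}. \tag{S2.2}$$
We claim that, for an absolute constant $K\geq1$,
$$|\partial_t^j\partial_\theta^k\Psi(T,0)|\le\delta K^km_{j+k}.$$
For $k\le3$ this is (S2.1). For the induction step, solve (4) for $\partial_\theta^4\Psi$ and apply $\partial_t^j\partial_\theta^k$, with $n=j+k$. There are three contributions.

- The linear terms contribute at most $C\delta K^{k+2}m_{n+4}$, with $C$ absolute.
- The forcing is holomorphic and $O(e^{-3T})$ on the bidisc of radius $2\rho$. It contributes at most $\delta m_n$.
- After expansion, each term of $\mathcal N$ is a first derivative times a derivative of order at most three, with at most three $\theta$-derivatives in total. By (S2.2) these terms contribute at most $C|\varkappa|\delta^2\rho e^{2\rho}K^{k+3}m_{n+4}$.

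Since $\delta\rho e^{2\rho}\to0$ as $T\to\infty$, the induction closes for large $T$. The Taylor series of $\Psi$ therefore converges for $|t-T|+K|\theta|\le\rho/2$, where it is bounded by $\delta(e^{\rho/2}+\rho)\le1$. It represents $\Psi$ by (F1). ∎

## S3 Driving a corner from the lid

Let $Eg\in H^2(\Omega)$ be the Stokes stream function with lid profile $g\in\mathcal H$. It is biharmonic, vanishes on $\partial\Omega$, and has normal derivative $g$ on the lid and $0$ elsewhere.

### S3.1 Linear control

**Lemma S2.** *Fix $\rho\le1$. Let $\phi\in H^2(\Sigma_\rho)$ be biharmonic and clamped on the walls, with norm at most $1$. For $0<\epsilon<1/2$ there is $g\in\mathcal H$ with*
$$\|g\|\le\epsilon^{-C},\qquad\|Eg-\phi\|_{H^2(\Sigma_{\rho/2})}\le\epsilon .$$

*Proof.* Let $\ell$ be a functional of norm one on $H^2(\Sigma_{\rho/2})$, and put $\delta=\sup_{\|g\|\le1}|\ell(Eg)|$. Call a quantity *small* if it is at most $C\delta^\vartheta$, with $C,\vartheta>0$ independent of $\ell$ and $\phi$.

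It suffices to show that $\ell(\phi)$ is small. Young's inequality then gives $|\ell(\phi)|\le\epsilon/2+\epsilon^{-C}\delta$ for all $\ell$, and the Hahn–Banach theorem gives the lemma.

Define $v\in H_0^2(\Omega)$ by $\int\Delta v\,\Delta w=\ell(w)$ for all $w\in H_0^2(\Omega)$. Then $\|v\|_{H^2}\le C$, and $v$ is biharmonic outside $\overline{\Sigma_{\rho/2}}$.

*The wall shear on the lid is small.* Put $\sigma(x)=\Delta v(x,1)$. Rescaled local estimates give $|\sigma(x)|\le C/(1-x^2)$. Suppose $g$ has double zeros at $\pm1$, and let $w_g$ be $(y-1)g(x)$ times a cutoff in $y$ near the lid. Then $Eg-w_g\in H_0^2$, and Green's formula gives
$$\ell(Eg)=-\int_\Omega\Delta v\,\Delta w_g=-\int_{-1}^1\sigma g\,dx .$$
The last equality holds first for $g\in C_c^\infty$ and then for $g\in H_0^2(-1,1)$ by density.

Taking $g=(1-x^2)^2/(w-x)$ shows that the Cauchy transform of $(1-x^2)^2\sigma$ is $O(\delta)$ for $|w|\ge2R$. By (F1), this transform continues across $(-1,1)$ from each side, with uniform local bounds. By (F3), its jump is small near $0$. Hence $\sigma$ is small on every compact part of the open lid.

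*The fourth Cauchy datum is small.* A tangential lid controls only three of the four Cauchy data of $v$. We recover the last one from a top corner.

Choose coordinates there so that the lid is $\theta=0$ and the side wall is $\theta=\pi/2$. Apply Lemma S1(b), with $\varkappa=0$, to the real and imaginary parts of $v$. For a fixed large $T$, it makes $v$ a bounded holomorphic function of the independent variables $\log z$ and $\log\bar z$, each in the disc of radius $20$ about $-T$. On this bidisc
$$v=\bar z f_1(z)+zf_2(\bar z)+k_1(z)+k_2(\bar z).$$
Both $v_z$ and $v_{\bar z}$ vanish when $z=\bar z$ and when $z=e^{i\pi}\bar z$. Subtracting these conditions gives
$$f_1(e^{i\pi}z)-f_1(z)=2zf_2'(z),\qquad f_2(e^{-i\pi}z)-f_2(z)=2zf_1'(z).$$
Put $m=f_1+f_2$. Replace $z$ by $e^{i\pi}z$ in the second identity and substitute the first. This yields
$$4z^2f_2''(z)=m(z)-m(e^{i\pi}z)-2zm'(z). \tag{S3.1}$$

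On the lid $4m'=\sigma$, so $m'$ is small on compact subsets of the disc by (F3). By (S3.1), $f_2''$ is small near the center. Hence so is
$$v_{z\bar z}=m'(z)+f_2'(\bar z)-f_2'(z).$$
Integrating twice from the set $z=\bar z$, where $v=v_z=0$, shows that $v$ is small near a point of the lid.

*Conclusion.* By (F1) and (F3), $v$ is small in $C^2$ on the part of $\overline{\Sigma_\rho}$ where $0.6\rho\le r\le0.9\rho$. Take a radial cutoff $\chi$ equal to $1$ for $r\le0.7\rho$ and to $0$ for $r\ge0.8\rho$. Since $\int\Delta\phi\,\Delta(\chi v)=0$,
$$\ell(\phi)=\int\big[\Delta v\,\Delta(\chi\phi)-\Delta\phi\,\Delta(\chi v)\big].$$
The integrand is supported in $0.7\rho\le r\le0.8\rho$, so $\ell(\phi)$ is small. ∎

### S3.2 Fourth-order control

Let $\mathsf G:H^{-2}(\Omega)\to H_0^2(\Omega)$ invert $\Delta^2$. For $g$ in a small ball of $\mathcal H$, the equation
$$\psi=Eg+\nu^{-1}\mathsf GB(\psi,\psi)$$
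has a unique small solution $\psi[g]$, which is holomorphic in $g$. Take the radius of the ball at most $U$. The real profiles in this ball give a bounded subset $\mathcal C_0\subset\mathcal C$. Let $\widehat{\mathcal C}$ be the complex absolutely convex hull of their stream functions.

A *corner hierarchy* is a family $\phi_S\in H^2(\Sigma_1)$, indexed by the nonempty sets $S\subset\{1,2,3,4\}$. Its members are clamped on the walls, have norm at most $1$, and satisfy
$$\Delta^2\phi_S=\nu^{-1}\sum_{I\sqcup I'=S}B(\phi_I,\phi_{I'}). \tag{S3.2}$$
Such sums always run over ordered pairs of nonempty sets.

**Lemma S3.** *For every corner hierarchy and $0<\epsilon<1/2$, there is $\psi\in\widehat{\mathcal C}$ with*
$$\|\epsilon^{-C}\psi-\phi_{1234}\|_{H^2(\Sigma_{1/16})}\le C\epsilon .$$
*The constant $C$ does not depend on the hierarchy.*

*Proof.* Given profiles $g_S$, consider $\psi\big[\sum_Sg_S\prod_{i\in S}x_i\big]$ as a power series in $x_1,\dots,x_4$. The coefficient of $\prod_{i\in S}x_i$ is
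$$\psi_S=Eg_S+w_S,\qquad w_S=\nu^{-1}\mathsf G\sum_{I\sqcup I'=S}B(\psi_I,\psi_{I'}).$$
We choose the $g_S$ by induction on $m=|S|$ so that $\|g_S\|\le\epsilon^{-C}$ and $\|\psi_S-\phi_S\|_{H^2(\Sigma_{2^{-m}})}\le C\epsilon$.

On $\Sigma_{2^{1-m}}$, the induction hypothesis and (S3.2) give $\Delta^2(\phi_S-w_S)=O(\epsilon)$ in $H^{-2}$. Thus $\phi_S-w_S$ is within $C\epsilon$ of a biharmonic function that is clamped on the walls and has norm at most $\epsilon^{-C}$. Lemma S2, after rescaling, supplies $g_S$.

By the chain rule, $\psi_{1234}$ is a sum of derivatives $D^m\psi[0](g_{S_1},\dots,g_{S_m})$ over the partitions of $\{1,2,3,4\}$. Split each profile into its real and imaginary parts. This writes $\psi_{1234}$ as a combination of derivatives in real unit directions, with coefficients of total size at most $\epsilon^{-C}$.

Each such derivative is within $Cs$ of a difference quotient of step $s$, and this quotient lies in $16s^{-4}\widehat{\mathcal C}$. Take $s$ to be a sufficiently high power of $\epsilon$. ∎

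## S4 The interaction of four Moffatt modes

From now on, place the corner at the origin with walls $\theta=\pm\pi/4$.

**Lemma S4.** *There is $\eta_0\in(0,1/100)$ with the following property. Let $\Lambda$ be a large integer. Let $n_1,n_2$ be integers within relative distance $\eta_0$ of $3\Lambda$, and $n_3,n_4$ integers within relative distance $\eta_0$ of $\Lambda$. Then there is a corner hierarchy with*
$$\phi_{1234}=e^{-\mu t}\sum_{\xi'}c_{\xi'}e^{i\xi'\theta},$$
*where the sum has at most $80$ terms, and*
$$|c_{\xi'}|\le\Lambda^C,\qquad|\xi'|\le33\Lambda,\qquad|\operatorname{Im}\xi'|\le C\log\Lambda .$$
*One frequency $\xi$ has $|c_\xi|\ge\Lambda^{-C}$. Up to errors $O(\Lambda^{-1}\log\Lambda)$,*
$$\mu=4(n_1+n_2+n_3+n_4)+\tfrac{2i}{\pi}\big(\log\tfrac{n_1}{n_2}+\log\tfrac{n_3}{n_4}\big),$$
$$\xi=4(n_1+n_2-n_3-n_4)+4+\tfrac{2i}{\pi}\big(\log\tfrac{n_1}{n_2}-\log\tfrac{n_3}{n_4}\big).$$
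*Every other frequency either equals $\xi-2m$ with $m\in\{1,2,3,4\}$, or satisfies $|\operatorname{Re}(\xi'-\xi)|\ge6\Lambda$.*

*Proof.* Write $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$. Then $B=8i\mathcal B$, where
$$\mathcal B(\psi,\phi)=\partial\psi\;\partial\bar\partial^2\phi-\bar\partial\psi\;\partial^2\bar\partial\phi .$$
It suffices to solve $\partial^2\bar\partial^2\phi_S=\sum\mathcal B(\phi_I,\phi_{I'})$ with norms at most $\Lambda^C$. Multiplying $\phi_S$ by $-2i\nu\Lambda^{-C'|S|}$, with $C'$ large, then gives a corner hierarchy.

*Step 1: the modes.* The functions $r^\lambda$ times $\cos\lambda\theta$, $\cos(\lambda-2)\theta$, $\sin\lambda\theta$ or $\sin(\lambda-2)\theta$ are biharmonic. Prescribing the angular profile and its derivative at $\pm\pi/4$ gives an even system and an odd system. With $\mathsf c=\cos(\pi\lambda/4)$ and $\mathsf s=\sin(\pi\lambda/4)$, their matrices are
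$$\begin{pmatrix}\mathsf c&\mathsf s\\-\lambda\mathsf s&(\lambda-2)\mathsf c\end{pmatrix},\qquad\begin{pmatrix}\mathsf s&-\mathsf c\\ \lambda\mathsf c&(\lambda-2)\mathsf s\end{pmatrix}. \tag{S4.1}$$
Their determinants are $\lambda-1\mp\cos(\pi\lambda/2)$. By Rouché's theorem, the first has a zero
$$\lambda(n)=4n+\tfrac{2i}\pi\log(8n)+O(n^{-1}\log n)$$
for each large $n$. The associated clamped mode is
$$z^\lambda+\bar z^\lambda-\cot(\pi\lambda/4)\,\big(z^{\lambda-1}\bar z+z\bar z^{\lambda-1}\big),$$
and $|\cot(\pi\lambda/4)|\to1$.

Take
$$\lambda_1=\lambda(n_1),\quad\lambda_2=\overline{\lambda(n_2)},\quad\lambda_3=\lambda(n_3),\quad\lambda_4=\overline{\lambda(n_4)},$$
and put $\lambda_S=\sum_{i\in S}\lambda_i$. Let $\phi_i$ be the corresponding mode. Normalize it so that $z^{\lambda_i}$ has coefficient $1$ for $i=1,2$, and $z\bar z^{\lambda_i-1}$ has coefficient $1$ for $i=3,4$.

*Step 2: construction.* We build $\phi_S$ from the monomials
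$$z^{\lambda_{S_+}+j}\,\bar z^{\lambda_{S\setminus S_+}-j},\qquad S_+\subset S,\quad-|S_+|\le j\le|S\setminus S_+|,$$
which we track by their labels $(S_+,j)$. We have
$$\mathcal B(z^a\bar z^b,z^{a'}\bar z^{b'})=a'b'\big(a(b'-1)-b(a'-1)\big)\,z^{a+a'-2}\bar z^{b+b'-2}. \tag{S4.2}$$
A particular solution is the monomial $z^{a+a'}\bar z^{b+b'}$, with the coefficient in (S4.2) divided by
$$(a+a')(a+a'-1)(b+b')(b+b'-1).$$
This divisor has modulus at least $1$ unless $a,a'$, or $b,b'$, are nonnegative integers with sum at most $1$. In those cases (S4.2) vanishes, and we add no term.

We then restore the wall conditions by (S4.1) with $\lambda=\lambda_S$. This adds only the labels $(S,0)$, $(S,-1)$, $(\emptyset,0)$ and $(\emptyset,1)$. For $|S|\ge2$ both determinants have modulus at least $c\Lambda$, as the following cases show.

- For $S=\{1,3\}$ or $\{2,4\}$, we have $|\cos(\pi\lambda_S/2)|\asymp\Lambda^2$.
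- For the other pairs and for $|S|=4$, the cosine is $O(1)$.
- For triples, the cosine has modulus close to $4\Lambda$ or $12\Lambda$, while $|\lambda_S|$ is close to $28\Lambda$ or $20\Lambda$, respectively.

All exponents have imaginary part $O(\log\Lambda)$. Hence all coefficients and norms are at most $\Lambda^C$.

The monomial $z^a\bar z^b$ equals $e^{-(a+b)t}e^{i(a-b)\theta}$. For $S=\{1,2,3,4\}$, let $\mu=\lambda_S$ and let $\xi$ be the frequency with label $(\{1,2\},2)$. The real parts of the frequencies are close to $4\Lambda(\pm3\pm3\pm1\pm1)$. Only $S_+=\{1,2\}$ gives $16\Lambda$, and the other choices differ from it by at least $8\Lambda$. This proves every assertion except the lower bound on $c_\xi$.

*Step 3: the leading coefficient.* Call the label $(S\cap\{1,2\},\,|S\cap\{3,4\}|)$ *leading*. Write the leading term of $\phi_S$ as $c_Sz^{a_S}\bar z^{b_S}$. A product has the leading label exactly when both factors do. The wall correction affects this label only for $S=\{1,2\}$.

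We first show that $\alpha:=c_{12}$ is $O(1)$. Consider the particular solution for $S=\{1,2\}$, and use (S4.2).

- Terms with $S_+=S$ or $S_+=\emptyset$ have coefficients $O(1)$ and angular factors $O(1)$.
- The remaining terms have coefficients $O(1/\Lambda)$. Their angular factors are $O(\Lambda)$, since $|\operatorname{Im}(\lambda_1-\lambda_2)|=\frac2\pi\log(64n_1n_2)+o(1)$.

The wall values are therefore $O(1)$, and the wall derivatives are $O(\Lambda)$. In (S4.1), the rows are $O(1)$ and $O(\Lambda)$, and the determinants are at least $c\Lambda$. Cramer's rule gives $\alpha=O(1)$, uniformly for $\eta_0\le1/100$.

Put $w_S=a_Sb_Sc_S$. Then $w_1=w_2=w_{12}=0$, $w_3=b_3$ and $w_4=b_4$. For $|S|\ge2$ and $S\ne\{1,2\}$, (S4.2) gives the exact recursion
$$(a_S-1)(b_S-1)\,w_S=\sum_{I\sqcup I'=S}\big(a_I(b_{I'}-1)-b_I(a_{I'}-1)\big)c_Iw_{I'} .$$
In particular,
$$w_{34}=\frac{b_3(b_3-1)+b_4(b_4-1)}{b_3+b_4-1},\qquad c_{34}=O(1).$$
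Now suppose $S$ meets both $\{1,2\}$ and $\{3,4\}$. Then $|a_S|,|b_S|\asymp\Lambda$. By induction, $w_S=O(\Lambda)$ and $c_S=O(1/\Lambda)$, and the recursion reduces to
$$w_S=\sum_{\emptyset\ne I\subset S\cap\{1,2\}}\frac{a_I}{a_S}\,c_Iw_{S\setminus I}\;-\sum_{\emptyset\ne I\subset S\cap\{3,4\}}\frac{b_I}{b_S}\,c_Iw_{S\setminus I}\;+\;O(1).$$
Write $\hat w_{pq}$ for $w_S/(4\Lambda)$ when $S$ has $p$ elements in $\{1,2\}$ and $q$ elements in $\{3,4\}$. Up to errors $O(\eta_0)+o(1)$, we have $\hat w_{p0}=0$ and $\hat w_{01}=\hat w_{02}=1$, and then
$$\hat w_{11}=\hat w_{01}=1,\qquad\hat w_{12}=\hat w_{02}-\hat w_{11}=0,\qquad\hat w_{21}=\hat w_{11}+\alpha\hat w_{01}=1+\alpha,$$
$$\hat w_{22}=\hat w_{12}+\alpha\hat w_{02}-\hat w_{21}=-1 .$$
The unknown $\alpha$ cancels. For small $\eta_0$ and large $\Lambda$ we obtain $|c_{1234}|\ge c/\Lambda$. ∎

## S5 Quantitative independence

### S5.1 Separating polynomials

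**Lemma S5.** *Fix a sufficiently small $\eta\in(0,\eta_0/100)$. For large $\Lambda$ and integers $\log^2\Lambda\le J\le\Lambda^{1/4}$, there are points $s_1,\dots,s_J\in[-\eta,\eta]$ and polynomials $P_1,\dots,P_J$ of a common degree $\asymp\Lambda J$ such that, for $|w|\le100\Lambda$:*

*(i) $|P_j(w)|\le e^{C\Lambda J}$;*

*(ii) if $|w-is_j|\le\Lambda^{-0.9}$, then $|P_j(w)|\ge\frac12$ and $\sum_{j'\ne j}|P_{j'}(w)|=o(1)\,|P_j(w)|$;*

*(iii) if $w$ is within $2\eta$ of a nonzero integer, then $|P_j(w)|\le2^{1-J}$;*

*(iv) if $|w|\ge\Lambda$ and $|\operatorname{Im}w|\le\log^2\Lambda$, then $|P_j(w)|\le e^{-\Lambda}$.*

*Here $o(1)$ is uniform as $\Lambda\to\infty$.*

*Proof.* Let $s_j=\eta\cos\frac{(2j-1)\pi}{2J}$, and let $\ell_j$ be the Lagrange polynomials for the nodes $is_j$. Their Chebyshev expansions give $|\ell_j|\le2$ on $i[-\eta,\eta]$. By the inequalities of Bernstein and Markov,
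$$|\ell_j(w)|\le2(3|w|/\eta)^J\qquad(|w|\ge\eta),$$
and $|\ell_j'|\le CJ^2$ within distance $\Lambda^{-0.9}$ of that segment.

With $n=200\Lambda$, put
$$Z(w)=\Big(1-\frac{w^2}{n^2}\Big)^{3n}\prod_{m=1}^n\Big(1-\frac{w^2}{m^2}\Big),\qquad P_j=\ell_jZ^{2J}.$$
Let $|w|\le n/2$ and $y=\operatorname{Im}w$. The first factor of $Z$ has modulus at most $\exp[(6y^2-\frac{21}8|w|^2)/n]$. Also
$$\prod_{m>n}|1-w^2/m^2|^{-1}\le\exp\big[\tfrac43|w|^2/n\big].$$
The product formula for the sine therefore gives
$$|Z(w)|\le\Big|\frac{\sin\pi w}{\pi w}\Big|\,e^{(6y^2-|w|^2)/n}.$$
This proves (i).

In case (iii), $|Z|\le C\eta/|w|$ with $C$ absolute. Hence $|P_j|\le2(3C^2\eta/|w|)^J\le2^{1-J}$ for small $\eta$.

In case (iv), $|Z|\le e^{-\Lambda/300}$. The bound follows because $J\ge\log^2\Lambda$.

In case (ii), $Z(is_j)\ge1$ and $Z'$ is bounded near $0$. Hence $|Z(w)|^{2J}\ge1-o(1)$. Moreover $\ell_{j'}(w)=\delta_{jj'}+O(J^2\Lambda^{-0.9})$, and $J^3\Lambda^{-0.9}\to0$. ∎

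### S5.2 Combining the scales

**Lemma S6.** *For every large integer $L$ there are at least $cL^2\log\log L$ corner hierarchies whose top members $\phi_\iota$ satisfy*
$$\Big\|\sum_\iota\alpha_\iota\phi_\iota\Big\|_{L^\infty(\Sigma_{1/16})}\ge e^{-CL}\sum_\iota|\alpha_\iota|\qquad\text{for all }\alpha_\iota\in\mathbb C .$$

*Proof.* We construct one test measure for each $\phi_\iota$ and show that the resulting matrix is diagonally dominant by columns.

*The functions.* Let $Q$ be a large integer, fixed below. Let $T$ run over the powers of $Q$ in $[\log^3L,\ L^{1/6}]$, and put
$$\Lambda=\lfloor L/T\rfloor,\qquad J=T,\qquad\tilde J=\lfloor T/\log T\rfloor .$$
Both $J$ and $\tilde J$ lie between $\log^2L$ and $\Lambda^{1/4}$. Lemma S5 gives $s_j,P_j$ for $J$ and $\tilde s_{j'},\tilde P_{j'}$ for $\tilde J$.

The indices are $\iota=(T,k,l,j,j')$ with $0\le k,l\le\eta\Lambda$, $1\le j\le J$ and $1\le j'\le\tilde J$. Their number is comparable to
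$$\sum_T\Lambda^2J\tilde J\asymp L^2\sum_T\frac1{\log T}\asymp L^2\log\log L .$$
For each $\iota$, choose integers with
$$n_1+n_2=6\Lambda+2(k+l),\qquad n_3+n_4=2\Lambda+2(k-l),$$
$$\tfrac2\pi\log\tfrac{n_1}{n_2}=\tfrac12(s_j+\tilde s_{j'})+O(1/\Lambda),\qquad\tfrac2\pi\log\tfrac{n_3}{n_4}=\tfrac12(s_j-\tilde s_{j'})+O(1/\Lambda).$$
Lemma S4 gives a function $\phi_\iota$ whose exponents satisfy, to within $\Lambda^{-0.9}$,
$$\mu=32\Lambda+16k+is_j,\qquad\xi=16\Lambda+4+16l+i\tilde s_{j'}. \tag{S5.1}$$

*The measures.* Put
$$p_\iota(\mu)=P_j(\mu-32\Lambda-16k),\qquad\tilde p_\iota(\xi)=\tilde P_{j'}(\xi-16\Lambda-4-16l).$$
Regard these as polynomials in $\mu/\Lambda$ and $\xi/\Lambda$. By (i) and Cauchy's estimate, there is an integer $D=C_1L$ such that their degrees are at most $D$ and the moduli of their coefficients sum to at most $e^D$. The constant $C_1$ does not depend on $Q$.

Let $\tilde D=\deg\tilde p_\iota\asymp\Lambda\tilde J$ and $\tau=1/(2\tilde D)$, and define
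$$W_T(\mu)=e^{-3\mu}\frac{(\mu/\Lambda)^D}{(1+\mu/\Lambda)^{4D}},\qquad\Theta_T(\xi)=\Big(\frac{\sin\tau\xi}{\tau\xi}\Big)^{\tilde D}.$$
We claim that there is a measure $m_\iota$ on $\{t\ge3,\ |\theta|\le\frac12\}\subset\Sigma_{1/16}$, of total variation at most $e^{CL}$, with
$$\int e^{-\mu t+i\xi\theta}\,dm_\iota=W_T(\mu)\,p_\iota(\mu)\,\Theta_T(\xi)\,\tilde p_\iota(\xi)\qquad(\operatorname{Re}\mu>0). \tag{S5.2}$$

Indeed, $1/(1+\mu/\Lambda)$ and $(\mu/\Lambda)/(1+\mu/\Lambda)$ are Laplace transforms of measures on $t\ge0$, of total variation $1$ and $2$. Likewise, $\sin(\tau\xi)/(\tau\xi)$ and its product with $\xi/\Lambda$ are transforms of measures on $[-\tau,\tau]$, of total variation $1$ and $2\tilde D/\Lambda\le CT$. Expand the two polynomials and take convolutions. The bound follows from
$$(CT)^{\tilde D}\le(CT)^{CL/\log T}\le e^{CL}.$$

*The main term.* Fix $\iota$, with exponents (S5.1). For $|\xi'|\le33\Lambda$ we have $|(\log\Theta_T)'(\xi')|\le C/\tilde J$. Also $31\Lambda\le|\mu|\le33\Lambda$. Using (ii) and $\Lambda=o(L)$, we get
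$$A:=\big|c_\xi\,W_T(\mu)\,p_\iota(\mu)\,\Theta_T(\xi)\,\tilde p_\iota(\xi)\big|\ \ge\ \Lambda^{-C}e^{-100\Lambda}\,34^{-4D}\ \ge\ e^{-15D}.$$
By (S5.2), each $m_{\iota'}(\phi_\iota)$ is a sum over the frequencies $\xi'$ of $\phi_\iota$. We show that all terms $(\iota',\xi')\ne(\iota,\xi)$ have total modulus $o(A)$.

*Terms on the same scale.* The sum of the moduli factors into a radial sum and an angular sum. By (ii) and (iii), the radial sum is $(1+o(1))|W_T(\mu)p_\iota(\mu)|$, because $L^C2^{-J}\to0$. The angular sum has three parts.

- The frequency $\xi$ contributes $(1+o(1))|c_\xi\Theta_T(\xi)\tilde p_\iota(\xi)|$, again by (ii) and (iii).
- For $\xi'=\xi-2m$ with $1\le m\le4$, the argument of each $\tilde P$ is within $2\eta$ of an integer $16(l-l')-2m\ne0$. Also $|\Theta_T(\xi')/\Theta_T(\xi)|\le C$. By (iii), the relative contribution is at most $L^C2^{-\tilde J}=o(1)$.
- For the remaining frequencies, (iv) applies. Their relative contribution is at most $L^Ce^{C\Lambda/\tilde J}e^{-\Lambda}=o(1)$.

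*Terms on other scales.* Let $\iota'$ have scale $T'\ne T$, with corresponding $\Lambda'$, and put $x=|\mu|/\Lambda'$. Then $\min(x,1/x)\le C/Q$. We have $|\xi'|\le2|\mu|$, and
$$|1+\mu/\Lambda'|\ge\max(1,x),\qquad|\Theta_{T'}(\xi')|\le e^{|\operatorname{Im}\xi'|/2}\le L^C .$$
The coefficient bounds on the two polynomials now give
$$|m_{\iota'}(\phi_\iota)|\le L^C\big(2e^2\min(x,1/x)\big)^D .$$
Fix $Q$ so that the bracket is at most $e^{-16}$. There are at most $L^3$ indices, so these terms sum to $o(A)$.

*Conclusion.* For every $\iota$ we have shown
$$|m_\iota(\phi_\iota)|-\sum_{\iota'\ne\iota}|m_{\iota'}(\phi_\iota)|\ge\tfrac12e^{-15D}.$$
Hence $\sum_{\iota'}\big|m_{\iota'}\big(\sum_\iota\alpha_\iota\phi_\iota\big)\big|\ge\frac12e^{-15D}\sum_\iota|\alpha_\iota|$. The bound on the total variations completes the proof. ∎

## S6 Proof of Theorem 1

It is enough to treat large $N$, since the widths are nonincreasing. Choose $L\le C(N/\log\log N)^{1/2}$ so that Lemma S6 provides at least $N+1$ functions $\phi_\iota$.

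Apply Lemma S3 to each of them with $\epsilon=e^{-C_2L}$. If $C_2$ is large, the embedding $H^2\subset L^\infty$ makes the error at most half the lower bound in Lemma S6. We obtain $\psi_\iota\in\widehat{\mathcal C}$ with
$$\Big\|\sum\alpha_\iota\psi_\iota\Big\|_{L^\infty(\Omega)}\ge e^{-CL}\sum|\alpha_\iota| . \tag{S6.1}$$

Suppose a space $V$ of dimension at most $N$ approximates $\mathcal C_0$ to within $\delta$ in $L^2$. Its complexification then approximates each $\nabla^\perp\psi_\iota$ to within $\delta$. The approximants are linearly dependent. So there is a combination $\psi=\sum\alpha_\iota\psi_\iota$ with $\sum|\alpha_\iota|=1$ and $\|\nabla\psi\|_{L^2}\le\delta$.

This $\psi$ vanishes on $\partial\Omega$ and is bounded in $H^2$. Interpolation gives
$$\|\psi\|_{L^\infty}\le C\|\psi\|_{H^1}^{1/2}\|\psi\|_{H^2}^{1/2}\le C\delta^{1/2}.$$
By (S6.1), $\delta\ge e^{-CL}$. This proves the width bound for $\mathcal C_0$, and hence for $\mathcal C$.

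For random spaces, put $d=d_{2N}(\mathcal C_0;L^2)$. Choose $\mathbf u_1,\dots,\mathbf u_{2N}\in\mathcal C_0$ spanning a parallelepiped of at least half the supremal volume. Each $\mathbf u_i$ is then at distance at least $d/2$ from the span of the others, so
$$\Big\|\sum\alpha_i\mathbf u_i\Big\|_{L^2}\ge\frac d{4N}\sum|\alpha_i| .$$
By the dependence argument above, no space of dimension at most $N$ is at distance less than $d/(4N)$ from $N+1$ of these flows. Every such space is therefore at distance at least $d/(4N)$ from at least $N$ of them. Averaging over $i$ gives one flow for which this happens with probability at least $1/2$. Enlarging $C$ absorbs the factor $4N$. ∎

## S7 Proof of Theorem 2

**The basis.** At each vertex put $T_k=q^k$, where $q=1+c_0/8$ and $c_0$ comes from Lemma S1. Start from an index $k_0$ so large that the vertex sectors $\{t>T_{k_0-1}\}$ are disjoint sectors of $\Omega$.

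Choose smooth functions $\chi_k(t)$, $k\ge k_0$, supported in $[T_{k-1},T_{k+1}]$. Take them uniformly bounded in $C^2$, with sum $1$ for $t\ge T_{k_0}$. Given a large integer $L$, let $\chi_*=\sum_{T_k>L}\chi_k$. Let $\chi_{\rm int}$ be one minus the sum of all the $\chi_k$ over all vertices.

The space is spanned by the rotated gradients of the following functions:

- $\chi_k(t)\,t^i\theta^j$, for $T_k\le L$, $i\le8L$ and $j\le8L/\log T_k$;
- $\chi_*$, $x\chi_*$ and $y\chi_*$ at each vertex;
- $\chi_{\rm int}$ times the polynomials in $(x,y)$ of degree at most $L$.

It depends only on $\Omega$ and $L$. Its dimension is at most
$$CL^2\Big(1+\sum_{k\le C\log L}\frac1k\Big)\le CL^2\log\log L .$$

**The error.** Let $\psi$ be the stream function of a flow in $\mathcal S$. At each vertex we may subtract the constant $\psi(0)$, since each local space contains the constants.

First let $T_k\le L$ exceed a sufficiently large constant. By Lemma S1(b), the Taylor coefficients of $\Psi$ at $(T_k,0)$ are at most $(c_0T_k)^{-i-j}$. On the bidisc $|t-T_k|\le c_0T_k/2$, $|\theta|\le2\omega$, truncation at the stated degrees therefore has error at most
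$$C\Big(2^{-8L}+\big(T_k^{-1/2}\big)^{8L/\log T_k}\Big)\le Ce^{-4L}.$$
Cauchy's estimate gives the same bound in $C^2$ on the support of $\chi_k$. Returning to the $H^2(\Omega)$ norm costs a factor at most $CL^{1/2}e^{T_{k+1}}\le Ce^{2L}$. These $O(\log L)$ layers thus contribute at most $Ce^{-L}$ in total.

The finitely many remaining layers, and the support of $\chi_{\rm int}$, contribute at most $Ce^{-cL}$ by (F1) and (F2).

Finally, Lemma S1(a) gives
$$\|\chi_*(\psi-\psi_{\rm lin})\|_{H^2(\Omega)}\le Ce^{-(\gamma'-1)L/q}.$$

The total velocity error in $H^1$ is therefore at most $Ce^{-cL}$. Choose the largest $L$ for which the dimension bound does not exceed $N$. Then $L\asymp(N/\log\log N)^{1/2}$, which proves the theorem for large $N$. For the finitely many other $N$, take $V_N=\{0\}$ and enlarge $C$. ∎
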